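# Sharp residual bounds for operator-averaged operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator-averaged methods seek a fixed point of a nonexpansive operator $R$ by iterating $x\leftarrow x+\Lambda(Rx-x)$, where $\Lambda$ is a self-adjoint operator. We determine what the conditioning of $\Lambda$ costs in terms of the residual $\|x-Rx\|$. Suppose that the spectrum of $\Lambda$ lies in $[\alpha,\beta]\subset[0,1]$ and that the starting point is within unit distance of a fixed point. Then the worst-case residual after $k$ steps equals
$$\frac1\pi\log\left(1+\frac{1+\beta k}{(1+\alpha k)\sqrt{1+\beta(1-\beta)k}}\right),$$
both up to an absolute factor and up to an absolute additive constant. For $\beta=1/2$ and $\kappa=\beta/\alpha$, the residual can therefore rise to $\frac1{2\pi}\log\kappa-O(1)$. Guaranteeing a small residual takes of the order of $\kappa^2$ steps for the last iterate, against $\kappa$ for the best one. In infinite dimensions, every injective $\Lambda$ that is not bounded below produces unbounded residuals for some $R$. The worst case occurs for Douglas–Rachford splitting applied to two subspaces. Forward–backward splitting is exempt: its last residual is $O(1/(1+\alpha k))$.

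## I. Introduction

Splitting methods for convex problems typically reduce to finding a fixed point of a nonexpansive operator $R$. The Krasnosel'skiĭ–Mann (KM) scheme does so by averaging the current point with its image. Simões [1] (see also [2]) proposed to take this average with a linear operator in place of a scalar, so that the iteration can carry second-order information. With a fixed operator average $\Lambda$, the iteration reads
$$x_{k+1}=x_k-\Lambda r_k,\qquad r_k:=x_k-Rx_k. \tag{1}$$
Its convergence is proved in [1] when the spectrum of $\Lambda$ is a compact subset of $]0,1[$. The same work closes with the suggestion, drawn from experiments, that speed may depend on the conditioning of the average.

We ask how large this effect can be, and in particular whether an operator average can do worse than the scalar average given by its smallest eigenvalue. We measure progress by $\|r_k\|$, which does not involve $\Lambda$ and so allows different averages to be compared. Below we fix the notation (Subsection I-A), recall the available bounds (Subsection I-B), and summarize our results (Subsection I-C).

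### A. Notation

Throughout, $\mathcal X$ is a real Hilbert space, $I$ is the identity, and $\preceq$ is the Loewner order on self-adjoint operators. For $A\succeq0$ we write $\|x\|_A^2=\langle Ax,x\rangle$. The projector onto a subspace $U$ is $P_U$. Logarithms are natural.

Let $0\le\alpha\le\beta\le1$ with $\beta>0$. An *instance* consists of a space $\mathcal X$, a nonexpansive $R:\mathcal X\to\mathcal X$, a point $z\in\operatorname{Fix}R$, a starting point $x_0$, and a self-adjoint $\Lambda$ with $\alpha I\preceq\Lambda\preceq\beta I$. We set $u=x_0-z$, $\kappa=\beta/\alpha$ when $\alpha>0$, and
$$\sigma_k=\sqrt{1+\beta(1-\beta)k},\qquad \Theta_k=\frac{1+\beta k}{(1+\alpha k)\,\sigma_k},$$
$$K(l)=\big\|(I+(l-1)\Lambda)^{-1/2}u\big\|\qquad(l\ge1).$$

The letter $C$ denotes positive absolute constants that may change from line to line, and $C_\beta$ denotes constants that depend only on $\beta$. We write $a\asymp b$ when $a/C\le b\le Ca$.

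### B. Background

For a scalar average $\Lambda=\lambda I$ with $\lambda\in\,]0,1[$, the residual norm is nonincreasing and satisfies $\|r_k\|\le\|u\|/\sqrt{\lambda(1-\lambda)(k+1)}$; see, e.g., [7].

For $0<\alpha\le\beta<1$, the map in (1) is $\beta$-averaged in the norm $\|\cdot\|_{\Lambda^{-1}}$ [1, Section III]. Applying the scalar results in that norm and converting back gives
$$\|r_k\|\le\min\left\{2\sqrt\kappa,\ \frac{\kappa}{\sqrt{\beta(1-\beta)(k+1)}}\right\}\|u\|. \tag{2}$$
For fixed $\beta$, both terms are worse by a factor of order $\sqrt\kappa$ than their counterparts for $\Lambda=\alpha I$. Neither gives any information when $\alpha=0$.

### C. Contributions and outline

We show that the second term in (2) is sharp when $k$ is large, whereas the first should be replaced by a logarithm, whose leading constant we find. The table gives the resulting order of the number of iterations needed to guarantee a residual of at most $\varepsilon\|u\|$, for $\beta=1/2$ and small $\varepsilon$. Each entry is both an upper and a lower bound.

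| Average | Operator $R$ | Iterate | Iterations |
|---|---|---|---|
| $\alpha I$ (classical) | nonexpansive | last | $\kappa/\varepsilon^2$ |
| $\Lambda$ | nonexpansive | best | $\kappa/\varepsilon^2$ |
| $\Lambda$ | nonexpansive | last | $\kappa^2/\varepsilon^2$ |
| $\Lambda$ | forward–backward | last | $\kappa/\varepsilon$ |

Section II discusses related work. Section III states the worst-case formula, then treats averages that are not bounded below (Subsection III-A) and forward–backward (FB) operators (Subsection III-B). Section IV describes the extremal examples, and Section V concludes. Standard facts are collected in Appendix A, and the proofs are in Appendix B.

## II. Related work

The convergence theory of (1) in [1], [2] rests on variable-metric Fejér monotonicity [3]; a related framework is developed in [4]. For scalar averages, the $k^{-1/2}$ residual rate holds even in normed spaces [5], [6]. Binomial distributions play a part in that theory, as they do here.

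Preconditioned proximal-point schemes [8], [9] work with operators that are nonexpansive in the (semi)norm of the preconditioner. In our setting, $R$ is nonexpansive in one norm while the iteration is averaged in another. Kwon [10] constructs fixed-point iterations that adapt to a preconditioner, with guarantees on the best iterate. Our results show that the best and the last iterates can behave very differently even for a fixed preconditioner.

The constant $1/\pi$ is that of Landau's theorem [11]. For functions analytic and bounded by one in the unit disc, the largest possible sum of the first $k$ Taylor coefficients is $\frac1\pi\log k+O(1)$. In systems theory, related phenomena separate the peak gain of a linear filter from its energy gain [12]. Our lower bounds embed such a filter in (1), using a smoothed version of Fejér's polynomials [13]. The upper bounds must cover nonlinear $R$ and arbitrary spectra, where no transfer function exists. They compare the trajectory with all of its time shifts. This device is familiar from contraction semigroups [14] and Zames–Falb multipliers [15]. The quantity $K(l)$ is a rescaled $K$-functional, as used in nonlinear interpolation [16].

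For the unrelaxed FB method, an $O(1/k)$ residual rate is known [17, Chapter 10]. It is a discrete form of the regularizing effect of subgradient flows [14], whose extension to angle-bounded operators we believe to be due to Baillon. The usual proof relies on decrease of the objective, which (1) need not have: its iterates may even leave the domain of the objective. We use instead 3-cyclic monotonicity, a notion studied in [18].

## III. The residual of the extended KM scheme

**Definition 1 (Worst-case residual).** We denote by $W_k(\alpha,\beta)$ the supremum of $\|r_k\|$ over all instances with $\|u\|\le1$.

**Theorem 1.** *Let $0\le\alpha\le\beta\le1$ with $\beta>0$, and let $k\ge0$. Then*
$$W_k(\alpha,\beta)\asymp\log(1+\Theta_k)\qquad\text{and}\qquad\Big|W_k(\alpha,\beta)-\frac1\pi\log(1+\Theta_k)\Big|\le C. \tag{3}$$
*Both statements remain true if the supremum is restricted to finite-dimensional spaces and to operators $R=(2P_U-I)(2P_V-I)$, where $U$ and $V$ are subspaces.*

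For such an $R$, iteration (1) is the Douglas–Rachford method with an operator relaxation. When $\alpha=\beta$, formula (3) is the classical KM rate. When $\alpha=0$ and $\beta=1$, it has the growth of Landau's constants. Between these cases we obtain the following.

**Corollary 1.** *Let $0<\alpha\le\beta\le1/2$. Then:*

1. $\big|\sup_kW_k(\alpha,\beta)-\frac1{2\pi}\log\kappa\big|\le C$.
2. $W_k(\alpha,\beta)\ge1/C$ *if* $\beta k\le\kappa^2$, *and* $W_k(\alpha,\beta)\asymp\kappa/\sqrt{\beta k}$ *if* $\beta k\ge\kappa^2$.

Raising some of the eigenvalues of $\alpha I$ to $\beta$ can thus multiply the worst-case number of iterations by a factor of order $\kappa$.

### A. Averages that are not bounded below

The next estimates do not involve $\alpha$.

**Theorem 2.** *Let $0\preceq\Lambda\preceq\beta I$ with $\beta\in\,]0,1[$. For every instance and every $k\ge0$:*

1. $\|x_{k+1}-x_k\|\le9\beta\,(1+\beta(1-\beta)k)^{-1/4}\,\|u\|$.
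2. $\frac1{k+1}\sum_{j=0}^k\|r_j\|^2\le\frac4{1-\beta}K(k+1)^2$.
3. $\|r_k\|\le C_\beta\,K(\sqrt{k+1})\log(k+2)$.

*In particular, $r_k\to0$ if $K(l)=o(1/\log l)$. This conclusion can fail if only $K(l)=O(1/\log l)$, even for linear $R$ and injective $\Lambda$.*

Items 1 and 2 are sharp in order (Subsections IV-B and IV-C). If $\Lambda$ is injective, then $K(l)\to0$ by the spectral theorem, so the residuals always vanish in the Cesàro mean. They may nevertheless be unbounded, and we can say exactly for which averages this is possible.

**Corollary 2.** *Let $\Lambda$ be injective, with $0\preceq\Lambda\preceq\beta I$ and $\beta<1$. The following are equivalent:*

1. $\Lambda\succeq\alpha I$ *for some* $\alpha>0$.
2. $r_k\to0$ *for every $x_0$ and every nonexpansive $R$ that has a fixed point.*
3. $\sup_k\|r_k\|<\infty$ *for every $x_0$ and every linear nonexpansive $R$.*

The positive lower bound imposed on $\Lambda$ in [1] is therefore needed even to guarantee bounded residuals.

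### B. Forward–backward operators

An operator $F$ is *3-cyclically monotone* if $\sum_{i=1}^3\langle Fy_i,y_{i+1}-y_i\rangle\le0$ for all $y_1,y_2,y_3$, where $y_4=y_1$.

**Theorem 3.** *Let $0\preceq\Lambda\preceq\beta I$ with $\beta<1$, and consider an instance in which $I-R$ is 3-cyclically monotone. Then, for all $k\ge0$,*
$$\big\|(I+k\Lambda)^{1/2}r_k\big\|\le\frac C{1-\beta}\,\big\|(I+k\Lambda)^{-1/2}u\big\|. \tag{4}$$

**Corollary 3.** *Let $f$ be convex with an $L$-Lipschitz gradient, let $g$ be proper, lower semicontinuous and convex, and let $z$ minimize $f+g$. Let $R=\operatorname{prox}_{\tau g}(I-\tau\nabla f)$ with $0<\tau\le2/L$, and let $\alpha I\preceq\Lambda\preceq\beta I$ with $\alpha\ge0$ and $\beta<1$. Then (4) holds. In particular,*
$$\|r_k\|\le\frac{C\,\|u\|}{(1-\beta)(1+\alpha k)},$$
*and $r_k\to0$ whenever $\Lambda$ is injective.*

**Remark 1.** If $\tau\le1/L$, then $R'=I+\frac32(R-I)$ is nonexpansive by (F2). Applying Theorem 3 to $R'$ and $\frac23\Lambda$ gives (4) with an absolute constant for every $0\preceq\Lambda\preceq I$. For quadratic $f$, this covers the method of [1, Subsection I-C] that averages with the inverse of a regularized Hessian, once that inverse is scaled to be at most $I$.

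## IV. Examples

### A. A delay line

Let $\phi(\eta)=\sum_m\phi_m\eta^m$ be a real polynomial of degree $N\ge1$ with $|\phi|\le1$ on the unit circle. By (F5), there is a real matrix $\begin{pmatrix}A&b\\c^T&d\end{pmatrix}$ of norm at most one on $\mathbb R^N\oplus\mathbb R$ with $\phi_0=d$ and $\phi_m=c^TA^{m-1}b$ for $m\ge1$. Let $\vartheta\in\,]0,1]$ and $\rho=\sqrt{\vartheta(2-\vartheta)}$. On $\mathbb R\oplus\mathbb R^N\oplus\mathbb R$, set
$$\begin{gathered}R(p,\xi,q)=\big((1-\vartheta)p,\ A\xi+\rho pb,\ (1-\vartheta)q+\rho y\big),\qquad y:=c^T\xi+\rho pd,\\ \Lambda=\operatorname{diag}(\alpha,\beta I,\alpha),\qquad x_0=(1,0,0),\qquad z=0.\end{gathered} \tag{5}$$

These instances give the lower bounds of Theorem 1. Informally, take $\beta=1/2$ and $\vartheta=1$. The slow coordinate $p$ emits a pulse lasting about $\kappa$ steps. The pulse travels through the fast coordinates $\xi$, where averaging blurs it over about $\sqrt k$ steps. It therefore survives until $k$ is of order $\kappa^2$, and it causes a large residual when it reaches the slow coordinate $q$. The logarithm arises when many time scales arrive together. Lemma 4 makes this precise.

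### B. A shift

On $\mathbb R^{k+2}$, with coordinates numbered from $0$, let $R$ be the right shift. Take $\Lambda=\operatorname{diag}(0,\beta,\dots,\beta)$, $x_0=(1,0,\dots,0)$ and $z=0$. Let $Y_j$ be binomial with parameters $j$ and $\beta$. By induction, coordinate $m$ of $x_j$ is $\mathbb P(Y_j\ge m)$. By (F6) and the Cauchy–Schwarz inequality,
$$\|x_{k+1}-x_k\|=\beta\Big(\sum_m\mathbb P(Y_k=m)^2\Big)^{1/2}\ge\frac{\beta}{3\sqrt{\sigma_k}}.$$
This matches item 1 of Theorem 2.

### C. Scalar averages

For $\Lambda=\alpha I$ the best iterate is the last one, and Theorem 1 gives $W_k(\alpha,\alpha)\ge(1+\alpha k)^{-1/2}/C$. For fixed $\beta$, this matches item 2 of Theorem 2.

On $\mathbb R$, take $g=0$, $\tau f(x)=x^2/(2+2\alpha k)$, $\Lambda=\alpha$ and $x_0=1$. Then
$$r_k=\frac1{1+\alpha k}\Big(1-\frac\alpha{1+\alpha k}\Big)^k\ge\frac1{e\,(1+\alpha k)},$$
which matches Corollary 3.

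## V. Conclusions

We determined the worst-case residual of the KM scheme with a fixed operator average, uniformly in the number of steps and in both ends of the spectrum. For the best iterate, and for the last iterate of the FB method, an operator average has the same order of guarantee as its smallest eigenvalue. For general nonexpansive operators, the last iterate can overshoot by a logarithm of the condition number and can need quadratically many steps.

Our extremal examples have a dimension that grows with $\beta k$. We have not determined the worst case in a fixed dimension, nor for averages that vary between iterations.

## Appendix A. On nonexpansive operators and bounded polynomials

Facts (F1) and (F2) can be found in [19], and (F3) and (F4) are classical Fourier analysis [13].

**(F1)** $R$ is nonexpansive if and only if $F=I-R$ satisfies $\|Fx-Fy\|^2\le2\langle Fx-Fy,x-y\rangle$ for all $x,y$.

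**(F2)** For $f$ and $g$ as in Corollary 3,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .$$
The FB operator is nonexpansive if $\tau L\le2$ and $\frac23$-averaged if $\tau L\le1$. Its fixed points are the minimizers of $f+g$.

**(F3)** The Fourier series of $|\sin|$ gives $|\sin x|=\frac8\pi\sum_{l\ge1}\frac{\sin^2lx}{4l^2-1}$.

**(F4)** We have $\big|\sum_{l=1}^n(\frac1l-\frac1{n+1})\sin l\theta\big|\le\frac\pi2$, since the sum is a Fejér mean of the function $(\pi-\theta)/2$ on $]0,2\pi[$.

**(F5)** The matrix required in Subsection IV-A exists. This is a classical realization result, and we recall the argument.

The Fejér–Riesz theorem gives a real polynomial $\tilde\phi$ of degree at most $N$ with $|\phi|^2+|\tilde\phi|^2=1$ on the circle. For a finitely supported real sequence $a$, let
$$P_t=\sum_{j<t}\big(a_j^2-(\phi*a)_j^2-(\tilde\phi*a)_j^2\big).$$
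By Parseval's identity, $P_t$ is the energy, from time $t$ onward, of the two outputs produced by the truncated input $(a_j)_{j<t}$. It is therefore a fixed quadratic form in the state $(a_{t-N},\dots,a_{t-1})$. The form is positive definite because $\phi_N\ne0$, and we take it as the squared norm of the state.

Since $P_{t+1}+(\phi*a)_t^2\le P_t+a_t^2$, the linear map from the state and $a_t$ to the next state and $(\phi*a)_t$ has norm at most one. Its impulse response is $(\phi_m)$.

**(F6)** Let $Y_k$ be binomial with parameters $k$ and $\beta$, and let $J$ be the set of integers $m\ge0$ with $|m-\beta k|\le2\sigma_k$. Then $J$ has at most $5\sigma_k$ elements, and $\mathbb P(Y_k\in J)\ge3/4$ by Chebyshev's inequality.

## Appendix B. Proofs

### Preliminary results

Put $r_j=0$ for $j<0$, and define
$$s_l(t)=\sum_{j=t}^{t+l-1}r_j,\qquad e_t=\|r_t\|_\Lambda,\qquad D_{i,j}=\langle r_i-r_j,x_i-x_j\rangle\quad(i,j\ge0).$$
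By (F1), $2D_{i,j}\ge\|r_i-r_j\|^2$. By (1), $x_t-x_{t+l}=\Lambda s_l(t)$ for $t\ge0$.

The spectral theorem shows that $K$ is nonincreasing, that $lK(l)^2$ is nondecreasing, and that
$$\frac{\|u\|^2}{1+(l-1)\beta}\le K(l)^2\le\frac{\|u\|^2}{1+(l-1)\alpha}. \tag{6}$$

**Lemma 1.** *For every integer $l\ge1$:*

1. *For $t\ge0$,*
$$\|s_l(t)\|_\Lambda^2-\|s_l(t+1)\|_\Lambda^2=2D_{t,t+l}-\|r_{t+l}-r_t\|_\Lambda^2\ge\|r_{t+l}-r_t\|_{I-\Lambda}^2 .$$
2. *The quantity $Q_l:=\sum_{j<l}\|r_j\|_{I-\Lambda}^2+\|s_l(0)\|_\Lambda^2$ satisfies $Q_l\le2\langle u,s_l(0)\rangle$ and $Q_l\le4lK(l)^2$.*
3. *Both $\sup_{t\in\mathbb Z}\|s_l(t)\|_\Lambda^2$ and $\sum_{j\in\mathbb Z}\|r_j-r_{j-l}\|_{I-\Lambda}^2$ are at most $4lK(l)^2$.*
4. *The sequence $(e_t)_{t\ge0}$ is nonincreasing, $e_0\le2\sqrt\beta\|u\|$, and $\|r_k-r_t\|^2\le(k-t+4)e_t^2$ for $0\le t\le k$.*

*Proof.* 1) Expand the square of $s_l(t+1)=s_l(t)+(r_{t+l}-r_t)$ and use $2D_{t,t+l}\ge\|r_{t+l}-r_t\|^2$.

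2) Write $s_j=s_j(0)$, with $s_0=0$. Applying (F1) to $x_j$ and $z$ gives $\|r_j\|^2\le2\langle r_j,u-\Lambda s_j\rangle$. Equivalently,
$$\|r_j\|_{I-\Lambda}^2+\|s_{j+1}\|_\Lambda^2-\|s_j\|_\Lambda^2\le2\langle r_j,u\rangle .$$
Summing over $0\le j<l$ gives the first claim. By Cauchy–Schwarz, $\|s_l\|_{I+(l-1)\Lambda}^2\le lQ_l$. Hence $Q_l\le2K(l)\sqrt{lQ_l}$, which gives the second claim.

3) Telescope item 1 and use item 2. For $t<0$, the vector $s_l(t)$ is zero or equals $s_{l+t}(0)$, and $lK(l)^2$ is nondecreasing.

4) Item 1 with $l=1$ shows that $e_t$ is nonincreasing. With Cauchy–Schwarz, it also gives $\|r_k-r_t\|_{I-\Lambda}^2\le(k-t)e_t^2$. Add $\|r_k-r_t\|_\Lambda^2\le4e_t^2$ to this. Finally, $\|r_0\|\le2\|u\|$. ∎

For fixed $k$, we write
$$\sigma=\sigma_k,\qquad h=\lceil\sigma/\beta\rceil,\qquad \bar r^{(l)}=\frac1l\sum_{j=0}^{l-1}r_{k-j}.$$
Note that $(h-1)\beta\le\sigma\le\beta h\le2\sigma$. Items 3 and 2 of Lemma 1 give, respectively,
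$$\|\bar r^{(l)}\|_\Lambda\le\frac{2K(l)}{\sqrt l}\ \text{ for all } l\ge1,\qquad\|\bar r^{(l)}\|_{I-\Lambda}\le2K(l)\ \text{ for } l\ge k+1. \tag{7}$$

**Lemma 2.** *Let $m=\lfloor k/2\rfloor$. Then $e_m\le9K(h)/\sqrt h$ and $\|r_k-\bar r^{(h)}\|\le CK(h)$.*

*Proof.* If $\sigma\le2$, then $\beta\le4/h$, and $\|u\|^2\le3K(h)^2$ by (6). Thus $e_m\le2\sqrt\beta\|u\|\le7K(h)/\sqrt h$.

If $\sigma>2$, then $\beta<1$ and $\Lambda\preceq\frac\beta{1-\beta}(I-\Lambda)$. Consider the identity
$$r_t=\frac1hs_h(t-h+1)+\frac1h\sum_{l=1}^{h-1}(r_t-r_{t-l}).$$
Take the root mean square of the $\Lambda$-seminorm over $t=0,\dots,m$. Items 3 and 4 of Lemma 1 give
$$e_m\le\frac{K(h)}{\sqrt h}\left(2+\sqrt{\frac{4\beta h^2}{(1-\beta)(m+1)}}\right).$$
The fraction under the root is at most $8\beta^2h^2/(\beta(1-\beta)k)\le32\sigma^2/(\sigma^2-1)<49$. This proves the first claim.

For the second claim, suppose first that $h\le k/2$. For $0\le j<h$, item 4 gives $\|r_k-r_{k-j}\|^2\le(h+3)e_m^2\le CK(h)^2$, and we average over $j$.

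Suppose now that $h>k/2$. Then $\beta k<4\sigma\le4\sqrt{1+\beta k}$, so $\beta k\le17$ and $\sigma\le5$. Item 4 with $t=0$ gives $\|r_j\|\le C\|u\|$ for all $j\le k$, and (6) gives $\|u\|\le CK(h)$. ∎

The next lemma is the source of the constant $1/\pi$ in the upper bound.

**Lemma 3.** *Let $(v_j)_{j\in\mathbb Z}$ be a sequence in a Hilbert space such that*
$$\sum_j\|v_j-v_{j-l}\|^2\le l+4\sqrt l\qquad\text{for all integers } l\ge1.$$
*Fix $k$ and put $\bar v^{(l)}=\frac1l\sum_{j=0}^{l-1}v_{k-j}$. Then, for all integers $1\le h\le H$,*
$$\|\bar v^{(h)}-\bar v^{(H)}\|\le\frac1\pi\log\frac Hh+C.$$

*Proof.* The sequence $d_j=v_j-v_{j-1}$ is square summable. Let $\hat d(\theta)=\sum_jd_je^{ij\theta}$, with values in the complexified space. On $[-\pi,\pi]$, define
$$d\nu=\frac{1+\|\hat d(\theta)\|^2}{4\pi}\,d\theta,\qquad F_l(\theta)=\frac{\sin^2(l\theta/2)}{\sin^2(\theta/2)},\qquad E_l(\theta)=\frac1l\sum_{j=0}^{l-1}e^{ij\theta}.$$
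Since $\frac1{2\pi}\int F_l\,d\theta=l$, Parseval's identity and the hypothesis give
$$\int F_l\,d\nu\le l+2\sqrt l. \tag{8}$$

As a sequence in $k$, the difference $\bar v^{(h)}-\bar v^{(H)}$ has Fourier transform $\psi\hat d$, where $\psi=(E_h-E_H)/(1-e^{i\theta})$ is a trigonometric polynomial. Since $2\|\hat d\|\le1+\|\hat d\|^2$,
$$\|\bar v^{(h)}-\bar v^{(H)}\|\le\int|\psi|\,d\nu. \tag{9}$$
We now majorize $|\psi|$ by a nonnegative combination of the $F_l$. By symmetry, it suffices to consider $0<\theta\le\pi$.

Let $p_l(\theta)=\min\{l,1/(l\theta^2)\}$. If $l\theta\le\pi$, then $F_j\ge4j^2/\pi^2$ for $j\le l$. If $l\theta>\pi$, then $\sum_{j=1}^l\cos j\theta\le1/(2\sin(\theta/2))\le l/2$, and so $\sum_{j=1}^lF_j\ge l/\theta^2$. In both cases $p_l\le Cl^{-2}\sum_{j=1}^lF_j$. By (8),
$$\int p_l\,d\nu\le C. \tag{10}$$

We have $|E_l|\le\min\{1,\pi/(l\theta)\}$, $|1-E_l|\le l\theta$, and $|1-e^{i\theta}|=2\sin(\theta/2)\ge2\theta/\pi$. Consequently:

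- if $\theta\le1/H$, then $|\psi|\le\pi p_H$;
- if $\theta\ge1/h$, then $|\psi|\le\pi^2p_h$;
- if $1/H<\theta<1/h$, then $|\psi|\le\frac1{2\sin(\theta/2)}+\frac{\pi^2}2p_H$.

By (F3),
$$\frac1{2\sin(\theta/2)}=\sum_{l\ge1}\mu_lF_l,\qquad\mu_l=\frac4{\pi(4l^2-1)}\le\frac1{l^2}.$$
Moreover, $F_l\le\min\{l^2,\pi^2/\theta^2\}$. In the third range, the terms with $l\le h$ therefore sum to at most $h=p_h$, and those with $l>H$ sum to at most $\pi^2p_H$. Thus, for all $\theta$,
$$|\psi|\le\sum_{h<l\le H}\mu_lF_l+C(p_h+p_H).$$
Since $\mu_l(l+2\sqrt l)\le\frac1{\pi l}+Cl^{-3/2}$, the claim follows from (8)–(10). ∎

**Lemma 4.** *The operator $R$ in (5) is nonexpansive. Suppose that $\phi(1)=0$ and that $S_m:=\phi_0+\dots+\phi_m\ge0$ for all $m$. Let $Y_k$ be binomial with parameters $k$ and $\beta$. Then the last coordinate of $-r_k$ is at least*
$$\rho^2\Big(\mathbb E\,S_{Y_k}-\frac{2\alpha\vartheta}\beta\sum_{m\ge0}S_m\Big). \tag{11}$$

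*Proof.* Since $(1-\vartheta)^2+\rho^2=1$, we have $((1-\vartheta)q+\rho y)^2\le q^2+y^2$. Also, $\|A\xi+\rho pb\|^2+y^2\le\|\xi\|^2+\rho^2p^2$. Together these give $\|R\|\le1$.

Identify each sequence with its formal generating series in $\zeta$. Let $\gamma=\alpha\vartheta$ and $\omega_\lambda=\lambda\zeta/(1-(1-\lambda)\zeta)$. Iteration (1) becomes
$$p=\frac{1-\omega_\gamma}{1-\zeta},\qquad\xi=\omega_\beta\,(A\xi+\rho pb),\qquad\vartheta q=\omega_\gamma\,\rho y.$$
Hence $y=\rho\,\phi(\omega_\beta)\,p$, and the last coordinate of $-r$ is
$$\rho y-\vartheta q=\rho^2(1-\omega_\gamma)^2\,\Phi,\qquad\Phi:=\frac{\phi(\omega_\beta)}{1-\zeta}.$$

The series $\omega_\beta^m$ generates the time of the $m$-th success in Bernoulli trials with parameter $\beta$. The coefficients of $\Phi$ are therefore
$$\Phi_j=\sum_m\phi_m\,\mathbb P(Y_j\ge m)=\mathbb E\,S_{Y_j}\ge0.$$
Since $\sum_{j\ge0}\mathbb P(Y_j=m)=1/\beta$ for every $m$, we have $\sum_j\Phi_j=\beta^{-1}\sum_mS_m$.

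The coefficients of $\omega_\gamma$ lie in $[0,\gamma]$. So the $k$-th coefficient of $(1-2\omega_\gamma+\omega_\gamma^2)\Phi$ is at least $\Phi_k-2\gamma\sum_j\Phi_j$, which gives (11). ∎

### Proof of Theorem 1

Write $\Theta=\Theta_k$ and $W=W_k(\alpha,\beta)$.

**1) Logarithmic upper bound.** Let $\|u\|\le1$. Set $v_j=(I-\Lambda)^{1/2}(u-r_j)$ for $j\ge0$ and $v_j=0$ for $j<0$. By Lemma 1, with $s=s_l(0)$,
$$\begin{aligned}\sum_j\|v_j-v_{j-l}\|^2&\le\sum_{j=0}^{l-1}\|u-r_j\|_{I-\Lambda}^2+\|s\|_\Lambda^2\\&=l\|u\|_{I-\Lambda}^2-2\langle u,(I-\Lambda)s\rangle+Q_l\\&\le l+2\langle u,\Lambda s\rangle\le l+4\sqrt l .\end{aligned}$$
So Lemma 3 applies. With the convention $1/0=\infty$, take
$$H=\max\big\{h,\ \lceil\min\{k+1,1/\alpha\}\rceil\big\}.$$

Either $H\ge k+1$ or $\alpha H\ge1$. In the first case, (7) gives $\|\bar r^{(H)}\|_{I-\Lambda}\le2$. In the second, it gives $\|\bar r^{(H)}\|\le\alpha^{-1/2}\|\bar r^{(H)}\|_\Lambda\le2$. Also, $\|\bar v^{(l)}+(I-\Lambda)^{1/2}\bar r^{(l)}\|\le1$ for every $l$. Lemma 3 now yields
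$$\|\bar r^{(h)}\|_{I-\Lambda}\le\frac1\pi\log\frac Hh+C .$$

By (7), $\|\bar r^{(h)}\|_\Lambda\le2$, and by Lemma 2, $\|r_k-\bar r^{(h)}\|\le C$. Finally, $\min\{k,1/\alpha\}\le2k/(1+\alpha k)$ and $h\ge\sigma/\beta$ imply $H/h\le2(1+\Theta)$. Hence
$$W\le\frac1\pi\log(1+\Theta)+C. \tag{12}$$

**2) Upper bound for small $\Theta$.** Suppose that $\Theta<1/2$. Since $\sigma\le1+\beta k$, this forces $\alpha k>1$, and then $\Theta\ge\beta/(2\alpha\sigma)$. By (6), $K(h)^2\le1/(\alpha h)$. Lemma 2 gives
$$\|r_k\|\le\frac{e_k}{\sqrt\alpha}\le\frac9{\alpha h}\le\frac{9\beta}{\alpha\sigma}\le18\,\Theta. \tag{13}$$

**3) Logarithmic lower bound.** Let
$$w=\lceil\sigma\rceil,\qquad n=\Big\lfloor\frac{\beta k}{(1+\alpha k)w}\Big\rfloor,\qquad M=\lfloor\beta k\rfloor .$$
Then $nw\le M$ and $\alpha nw\le\beta$. Moreover, $n+1\ge\max\{1,\beta k\}/((1+\alpha k)w)\ge\Theta/4$.

Suppose that $n\ge1$. Use (5) with $\vartheta=1$ and
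$$\phi(\eta)=\frac1\pi\sum_{l=1}^n\Big(\frac1l-\frac1{n+1}\Big)\big(\eta^{M-lw}-\eta^{M+lw}\big).$$
This polynomial has degree at most $2\beta k$, and $|\phi|\le1$ on the circle by (F4). Its partial sums are
$$S_m=\frac1\pi\sum_{l=1}^n\Big(\frac1l-\frac1{n+1}\Big)\mathbf 1_{\{M-lw\le m<M+lw\}}\ge0.$$
It follows that $\sum_mS_m=nw/\pi$ and that
$$S_m\ge\frac1\pi\Big(\log(n+1)-1-\frac{|m-M|}w\Big).$$
Since $\mathbb E|Y_k-M|\le\sigma+1\le2w$, Lemma 4 shows that the last coordinate of $-r_k$ is at least $\frac1\pi(\log(n+1)-5)$. Thus
$$W\ge\frac1\pi\Big(\log\frac\Theta4-5\Big). \tag{14}$$
If $n=0$, the right-hand side is negative, so (14) still holds.

**4) Lower bound for small $\Theta$.** Write the set $J$ of (F6) as $\{m_1,\dots,m_2-1\}$. Use (5) with
$$\phi(\eta)=\tfrac12(\eta^{m_1}-\eta^{m_2}),\qquad\vartheta=\min\{1,\Theta/40\}.$$
Then $S=\frac12\mathbf 1_J$, so $\mathbb E\,S_{Y_k}\ge3/8$ and $\sum_mS_m\le5\sigma/2$. Since $\alpha\sigma\Theta\le\beta$, the bracket in (11) is at least $3/8-1/8$. As $\rho^2\ge\vartheta$, we get
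$$W\ge\tfrac14\min\{1,\Theta/40\}. \tag{15}$$
Inequalities (12)–(15) imply both statements in (3).

**5) Two subspaces.** Let $(\mathcal X,R,\Lambda,x_0)$ be one of the linear instances above. On $\mathcal X^{k+2}$, consider Egerváry's dilation [20],
$$\tilde R(y_0,\dots,y_{k+1})=\big(Ry_0+(I-RR^*)^{1/2}y_{k+1},\ (I-R^*R)^{1/2}y_0-R^*y_{k+1},\ y_1,\dots,y_k\big),$$
which is an orthogonal operator. Run (1) with $\tilde R$ and $\Lambda\oplus\dots\oplus\Lambda$, starting from $(x_0,0,\dots,0)$.

By induction, at time $j\le k$ the blocks of index greater than $j$ vanish and block $0$ equals $x_j$. Block $0$ of the residual at time $k$ is therefore $r_k$, so (14) and (15) persist.

An orthogonal matrix is an orthogonal direct sum of plane rotations and of scalars $\pm1$. Each such block is a product of two symmetric orthogonal matrices. Hence $\tilde R=(2P_U-I)(2P_V-I)$ for some subspaces $U$ and $V$. ∎

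### Proof of Corollary 1

Let $y=\beta k$. Since $\beta\le1/2$, we have $\Theta_k\asymp\sqrt{1+y}/(1+y/\kappa)$.

This expression is at most $\sqrt\kappa$ for all $k$, and at least $\sqrt\kappa/3$ for $k=\lceil1/\alpha\rceil$. It is at least $1/2$ if $y\le\kappa^2$, and it is $\asymp\kappa/\sqrt y$ if $y\ge\kappa^2$. Both items now follow from (3). ∎

### Proof of Theorem 2

**1)** By Lemma 2, $\|x_{k+1}-x_k\|\le\sqrt\beta\,e_k\le9\sqrt{\beta/h}\,\|u\|\le9\beta\sigma^{-1/2}\|u\|$.

**2)** Apply item 2 of Lemma 1 with $l=k+1$, and use $I-\Lambda\succeq(1-\beta)I$.

**3)** We have
$$\bar r^{(l)}-\bar r^{(2l)}=\frac1{2l}\sum_{j=k-l+1}^k(r_j-r_{j-l}).$$
By Cauchy–Schwarz and item 3 of Lemma 1, the $(I-\Lambda)$-seminorm of this vector is at most $K(l)$. Apply this for $l=h,2h,4h,\dots$ until the averaging length reaches $k+1$. Together with (7) and Lemma 2, this gives $\|r_k\|\le CK(h)\log(k+2)$.

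Moreover, $h\ge\sqrt{(1-\beta)(k+1)}$. The monotonicity of $K(l)$ and of $lK(l)^2$ then gives $K(h)\le(1-\beta)^{-1/4}K(\sqrt{k+1})$, which proves item 3.

**Failure when $K(l)=O(1/\log l)$.** For all large $i$, let $k_i=2^{2^i}$ and $\alpha_i=\beta/k_i$. Take the instance of step 3 of the proof of Theorem 1 with parameters $(\alpha_i,\beta,k_i)$. Its starting point $u_i$ is a unit eigenvector of its average, with eigenvalue $\alpha_i$. Since $\Theta\ge\frac12\sqrt{\beta k_i}$, its residual at time $k_i$ is at least $\frac1{2\pi}\log k_i-C_\beta$.

Form the Hilbert direct sum of these instances, and start from $u=\bigoplus_i2^{-i}u_i$. Then $\liminf_i\|r_{k_i}\|\ge\frac{\log2}{2\pi}$. On the other hand,
$$K(l)^2=\sum_i\frac{4^{-i}}{1+(l-1)\alpha_i}.$$
The terms with $k_i\le\sqrt l$ contribute $O(l^{-1/2})$. The others have $2^i>\frac12\log_2l$ and contribute $O(1/\log^2l)$. ∎

### Proof of Corollary 2

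Theorem 1 shows that 1) implies 2), and 2) clearly implies 3). Suppose that 1) fails. Since $\Lambda$ is injective, infinitely many of the intervals $]2^{-i-1},2^{-i}]$ have a nonzero spectral subspace. Split these intervals into infinitely many infinite families. This decomposes $\mathcal X$ into reducing subspaces $\mathcal X_1,\mathcal X_2,\dots$, on each of which $\Lambda$ is injective and not bounded below.

We claim that on any such subspace there are a linear nonexpansive $R$, a unit vector $x_0$, and an index $k$ for which $\|r_k\|$ is as large as we wish. Granting the claim, choose $R_n$ on $\mathcal X_n$ with a residual of at least $n$, and put $R=\bigoplus_nR_n$. Then
$$\sup_k\big\|(I-R)(I-\Lambda(I-R))^k\big\|=\infty,$$
and the uniform boundedness principle shows that 3) fails.

To prove the claim, we work in one such subspace and fix a large $y$. Choose $\delta\in\,]0,1[$ so that the spectral subspace $\mathcal Y$ of $[\delta,1]$ has dimension at least $2y+2$. Let $(R_0,\Lambda_0)$ be the instance of step 3 of the proof of Theorem 1 with spectral bounds $0$ and $\delta$, and with $k=\lceil y/\delta\rceil$. It has $N\le2y+2$ and $\Theta\ge\sqrt y$. The last coordinate of its $k$-th residual has modulus at least $\frac1{2\pi}\log y-C$.

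Let $0<\delta'<\delta$. Choose a linear isometry $E$ that maps $\mathbb R^N$ into $\mathcal Y$ and maps the two scalar coordinates into the spectral subspace of $]0,\delta']$. Put $R'=ER_0E^*$ and $\Lambda'=\min\{\Lambda,\delta\}$, defined by functional calculus. Then
$$R'E=ER_0,\qquad\|\Lambda'E-E\Lambda_0\|\le\delta' .$$
Run (1) with $(R',\Lambda')$ from $x_0'=E(1,0,0)$. Since $k$ does not depend on $\delta'$, for small $\delta'$ the residual $r_k'$ is within distance $1$ of the image under $E$ of the $k$-th residual of $(R_0,\Lambda_0)$.

It remains to pass from $\Lambda'$ to $\Lambda$. Let $G=\min\{1,\delta/\Lambda\}^{1/2}$. Then $\|G\|\le1$ and $G\Lambda G=\Lambda'$, and $G$ fixes both $E(1,0,0)$ and $E(0,0,1)$. Put $R=I-G(I-R')G$. This operator is nonexpansive by (F1), because
$$\|(I-R)x\|^2\le\|(I-R')Gx\|^2\le2\langle(I-R)x,x\rangle .$$
The iterates of $(R,\Lambda)$ from $x_0=x_0'$ satisfy $Gx_j=x_j'$ and $r_j=Gr_j'$. Therefore
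$$\|r_k\|\ge|\langle r_k',E(0,0,1)\rangle|\ge\frac1{2\pi}\log y-C,$$
which proves the claim. ∎

### Proof of Theorem 3

**1) A four-point inequality.** Applying 3-cyclic monotonicity to $x_a,x_b,x_c$ gives $\langle r_a-r_c,x_b-x_a\rangle\le D_{b,c}$. Write $x_b-x_d=(x_b-x_a)+(x_a-x_c)+(x_c-x_d)$ and use this inequality twice. For all indices $a,b,c,d\ge0$, we obtain
$$\langle r_a-r_c,x_b-x_d\rangle\le D_{b,c}+D_{a,c}+D_{a,d}. \tag{16}$$

**2) Comparison of consecutive scales.** Fix $m\ge0$. The middle expression in item 1 of Lemma 1 is at least $2(1-\beta)D_{t,t+l}$. Also, $\|s_l(m)\|_\Lambda\le le_m$. Hence
$$\sum_{t\ge m}D_{t,t+l}\le\frac{l^2e_m^2}{2(1-\beta)}. \tag{17}$$

Let $\delta_t=s_l(t+l)-s_l(t)$. Then
$$\delta_t=\sum_{j=t}^{t+l-1}(r_{j+l}-r_j),\qquad\Lambda\delta_t=(x_{t+l}-x_{t+2l})+(x_{t+l}-x_t).$$
By (16), $\|\delta_t\|_\Lambda^2$ is at most a sum of $6l$ terms $D_{t+i,t+i'}$. The offsets $i,i'$ lie in $[0,2l]$ and do not depend on $t$. Summing with (17) gives $\sum_{t\ge m}\|\delta_t\|_\Lambda^2\le12l^3e_m^2/(1-\beta)$. Equivalently,
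$$\sum_{t\ge m}\Big\|\frac{s_l(t)}l-\frac{s_{2l}(t)}{2l}\Big\|_\Lambda^2\le\frac{3l\,e_m^2}{1-\beta}. \tag{18}$$

**3) The weighted residual.** Put $\chi(l)=K(l)/\sqrt l$. Then $\chi(l')\le(l/l')\chi(l)$ whenever $l'\le l$. Let $k_0=576/(1-\beta)$. We prove by induction that
$$e_k\le16k_0\,\chi(k+1). \tag{19}$$

For $k\le k_0$, we have $e_k\le2\chi(1)\le2(k_0+1)\chi(k+1)$, which suffices.

For $k>k_0$, let $m=\lfloor k/2\rfloor$, and let $H$ be the largest power of two not exceeding $k/k_0$. Write $r_t$ as $s_H(t)/H$ plus the differences in (18) for $l=1,2,4,\dots,H/2$. Take the root mean square of the $\Lambda$-seminorm over $t=m,\dots,k$. By (18) and Lemma 1,
$$e_k\le2\chi(H)+\sqrt{\frac6{(1-\beta)k}}\;\frac{\sqrt H}{\sqrt2-1}\,e_m\le2\chi(H)+\frac{e_m}4 .$$
Since $H\ge(k+1)/(4k_0)$, the first term is at most $8k_0\chi(k+1)$. Since $m+1\ge(k+1)/2$, the induction hypothesis bounds the second term by $8k_0\chi(k+1)$. This proves (19).

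**4) The unweighted residual.** Let $m=\lfloor k/2\rfloor$. By item 2 of Theorem 2, some $t\in\{m,\dots,k\}$ satisfies $\|r_t\|^2\le8K(k+1)^2/(1-\beta)$. By item 4 of Lemma 1 and (19),
$$\|r_k-r_t\|\le\sqrt{k+4}\,e_m\le Ck_0K(k+1).$$
Therefore $\|r_k\|^2+ke_k^2\le C(1-\beta)^{-2}K(k+1)^2$, which is (4). ∎

### Proof of Corollary 3

By (F2) and Theorem 3, it suffices to show that $I-R$ is 3-cyclically monotone. Given $y_1,y_2,y_3$, put $a_i=y_i-Ry_i$ and $b_i=\tau\nabla f(y_i)$. Let $\Delta$ denote the cyclic forward difference.

Since $a_i-b_i\in\tau\partial g(Ry_i)$, summing the subgradient inequalities gives
$$\sum_i\langle a_i-b_i,\Delta y_i-\Delta a_i\rangle\le0 .$$
By (F2) and $\tau L\le2$,
$$\sum_i\langle b_i,\Delta y_i\rangle\le-\frac14\sum_i\|\Delta b_i\|^2 .$$

Let $\bar b$ be the mean of the $b_i$. We have $\sum_i\Delta a_i=0$ and $\sum_i\langle a_i,\Delta a_i\rangle=-\frac12\sum_i\|\Delta a_i\|^2$. For three points we also have $\sum_i\|b_i-\bar b\|^2=\frac13\sum_i\|\Delta b_i\|^2$. Hence
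$$\begin{aligned}\sum_i\langle a_i,\Delta y_i\rangle&\le-\frac14\sum_i\|\Delta b_i\|^2-\frac12\sum_i\|\Delta a_i\|^2-\sum_i\langle b_i-\bar b,\Delta a_i\rangle\\&\le\Big(\frac16-\frac14\Big)\sum_i\|\Delta b_i\|^2\le0 .\end{aligned}$$

So (4) holds. The remaining claims follow from $I+k\Lambda\succeq(1+\alpha k)I$ and from the fact that $K(l)\to0$ when $\Lambda$ is injective. ∎
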